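\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\s}{^\star}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\QQ}{{\mathbb Q}}
\DeclareMathOperator{\re}{Re}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof of exact asymptotics under overdispersed input]{A short proof of the exact tail asymptotics for an infinite-server system with overdispersed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heemskerk and Mandjes determined the exact tail asymptotics of the number of jobs in an infinite-server system whose Poisson input is driven by a light-tailed increasing L\'evy process. Their argument rests on Edgeworth expansions, with different versions for a fast and a slow scaling regime. This note derives both results from one short lemma, which is proved in full. As in the original, the slow regime requires that the L\'evy process be non-lattice and that a limiting twist exist. The polynomial growth conditions on the scaling are needed only to truncate the exponent. Two details of the original statements, the rounding of the threshold and the index of truncation, are corrected.

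\medskip\noindent
{\sc AMS Subject Classification.} Primary: 60K25; 60F10.

\medskip\noindent
{\sc Keywords.} Infinite-server system $\circ$ Overdispersion $\circ$ Exact asymptotics $\circ$ Change of measure.
\end{abstract}

\maketitle

\section{Introduction}
Arrival counts in service systems often have a variance that exceeds their mean. One way to model this overdispersion is to let the rate of a Poisson process be random and to resample it repeatedly \cite{HLM}. When such a stream feeds an infinite-server system, the number of jobs present is Poisson with a random parameter. Its upper tail is the quantity relevant for staffing.

This tail has been studied under a scaling in which the number of jobs is of order $n$ and the resampling frequency is $\varphi_n$. The regime is called \emph{fast} if $\varphi_n/n\to\infty$ and \emph{slow} if $\varphi_n/n\to0$. For $\varphi_n=n^f$, Heemskerk, Kuhn and Mandjes \cite{HKM} obtained exact asymptotics of the arrival counts by elementary means when $f>3$ or $f<\frac13$, and for all $f$ when the rates are Gamma distributed. For the infinite-server system they treated $f=1$. Heemskerk and Mandjes then covered both regimes in a L\'evy framework, first for the arrival counts \cite{HM1} and subsequently for the infinite-server system \cite[Thms.\ 1 and 2]{HM2}.

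The proofs in \cite{HM1,HM2} are modeled on that of the Bahadur--Rao theorem \cite{BR}, \cite[Thm.\ 3.7.4]{DZ}. After an exponential twist, the distribution function of the count is replaced by an Edgeworth expansion, which is integrated term by term. The expansion has to be derived for the model at hand \cite[Appendix A]{HM1}. Its form depends on the regime and on the degree of timescale separation, and in the fast regime a lattice version is required.

The contribution of this note is a proof of both theorems of \cite{HM2} that needs no such expansion. The number of jobs is at least $\ell$ precisely when the random Poisson parameter is at least the $\ell$-th jump epoch of a unit-rate Poisson process. We twist the difference of these two independent variables instead of the count. This removes the lattice, so that one lemma serves both regimes, and the regime merely determines which of the two variables contributes the variance. The lemma follows from dominated convergence and L\'evy's continuity theorem, and involves no rate of convergence in the central limit theorem.

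The ingredients are classical. The relation between Poisson and Gamma tails is textbook material, and the twist and its description as an implicit function are those of \cite{HM1,HM2}. Lemma~\ref{LEM} is of the same type as the strong large deviation theorems of Chaganty and Sethuraman \cite{CS}. Its proof adapts Breiman's approach \cite[Ch.\ 10]{BRE} to the local limit theorem of Shepp \cite{SH}, in which measures are weighted by a function with a compactly supported Fourier transform. None of these theorems is used as an input.

Our statements differ from those in \cite{HM2} in three respects. First, the polynomial growth conditions on the scaling enter only when the exponent is truncated to a finite sum. Second, in the fast regime a rounding factor appears, which equals $1$ when the threshold is an integer. Third, the index of truncation is defined so as to allow for oscillating scalings. The last two changes are necessary, as the formulas of \cite{HM2} can fail without them.

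Section~\ref{NPS} sets up the model and proves the lemma. Sections~\ref{FR} and~\ref{SR} apply it to the fast and the slow regime. Section~\ref{EX} contains examples, including those that explain the two corrections.

\section{Notation, scaling, and change of measure}\label{NPS}
Let $A(\cdot)$ be a unit-rate Poisson process and $B(\cdot)$ an independent increasing L\'evy process, with drift $d\geqslant0$ and L\'evy measure $\Pi$. Its exponent
\[\beta(z):=\log\EE\,\e^{zB(1)}=dz+\int_0^\infty(\e^{zx}-1)\,\Pi(\dd x)\]
is assumed finite near the origin. Let $\bar F(\cdot)$ be the tail of the service-time distribution, and let $\varphi_n,\psi_n>0$ satisfy $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$. The probability studied in \cite{HM2} is
\[\xi_n(u):=\PP(N_n\geqslant un),\qquad N_n:=A(\Lambda_n),\qquad \Lambda_n:=\psi_n\int_0^{\varphi_n}\bar F(s/\varphi_n)\,\dd B(s).\]
Both $B(\cdot)$ and $\bar F(\cdot)$ enter only through the function
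\[K(z):=\int_0^1\beta\big(z\bar F(s)\big)\,\dd s,\]
whose $k$-th derivative is denoted by $z_k^-$ in \cite{HM2}. It is analytic on the half-plane $\re z<\bar\tau$, where $\bar\tau:=\sup\{\tau:K(\tau)<\infty\}>0$. By the exponential formula for L\'evy processes,
\[\EE\,\e^{z\Lambda_n}=\exp\big(\varphi_nK(\psi_nz)\big),\qquad \psi_n\re z<\bar\tau.\]
In particular $\EE N_n=cn$ with $c:=K'(0)$. Throughout we assume $u>c>0$.

The logarithmic moment generating function of $N_n$ is $\gamma_n(\vt)=\varphi_nK(\psi_n(\e^\vt-1))$. The \emph{twist factor} $\vt_n$ is the positive solution of $\gamma_n'(\vt)=un$. In terms of $\eta_n:=\e^{\vt_n}-1$ this equation reads
\begin{equation}\label{FOC}
(1+\eta_n)\,K'(\psi_n\eta_n)=u,\qquad 0<\psi_n\eta_n<\bar\tau.
\end{equation}
There is at most one solution, as the left-hand side is strictly increasing in $\eta_n$. Its existence for large $n$ is shown in Sections~\ref{FR} and~\ref{SR}.

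Put $\ell_n:=\lceil un\rceil$ and let $T_n$ be the $\ell_n$-th jump epoch of $A(\cdot)$. It is a sum of $\ell_n$ independent standard exponential variables, and it is independent of $\Lambda_n$. Since $A(\Lambda_n)\geqslant\ell_n$ if and only if $T_n\leqslant\Lambda_n$,
\begin{equation}\label{DUAL}
\xi_n(u)=\PP(X_n\geqslant0),\qquad X_n:=\eta_n(\Lambda_n-T_n).
\end{equation}
Near the line $\re z=1$ we have $\EE\,\e^{zX_n}=\e^{\kappa_n(z)}$, with
\[\kappa_n(z):=\varphi_nK(\psi_n\eta_nz)-\ell_n\log(1+\eta_nz).\]
Using \eqref{FOC} for the first derivative, we find
\begin{align}
\kappa_n(1)&=\gamma_n(\vt_n)-\vt_nun-\vt_n(\ell_n-un),\label{K0}\\
\kappa_n'(1)&=(un-\ell_n)\,\frac{\eta_n}{1+\eta_n}\in(-1,0],\label{K1}\\
\kappa_n''(z)&=\varphi_n(\psi_n\eta_n)^2K''(\psi_n\eta_nz)+\frac{\ell_n\eta_n^2}{(1+\eta_nz)^2}.\label{K2}
\end{align}
The second term of \eqref{K2} dominates in the fast regime, and the first in the slow regime. The following lemma covers both cases.

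\begin{lemma}\label{LEM}
Let $\kappa_n$ and $\kappa$ be analytic near the line $\re z=1$ and real for real $z$. Let $X_n$ be real random variables with $\EE\,\e^{zX_n}=\e^{\kappa_n(z)}$ on this line, and let $a_n\to\infty$. Suppose that
\begin{itemize}
\item[(i)] $\kappa_n'(1)$ is bounded;
\item[(ii)] $\kappa_n''/a_n\to\kappa''$ uniformly on compact subsets of the line;
\item[(iii)] $\sigma^2:=\kappa''(1)>0$, and $\re\kappa(1+\ii t)<\kappa(1)$ for all real $t\neq0$.
\end{itemize}
Then, as $n\to\infty$,
\[\PP(X_n\geqslant0)\sim\frac{\e^{\kappa_n(1)}}{\sigma\sqrt{2\pi a_n}}.\]
\end{lemma}

\begin{proof}
Define the probability measure $\QQ_n$ by $\dd\QQ_n/\dd\PP=\e^{X_n-\kappa_n(1)}$. Then
\begin{equation}\label{COM}
\PP(X_n\geqslant0)=\e^{\kappa_n(1)}\,\EE_{\QQ_n}h(X_n),\qquad h(x):=\e^{-x}\,1\{x\geqslant0\}.
\end{equation}
By Taylor's formula, the characteristic function $f_n(t)=\e^{\kappa_n(1+\ii t)-\kappa_n(1)}$ of $X_n$ under $\QQ_n$ equals
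\[f_n(t)=\exp\big(\ii t\kappa_n'(1)-a_nt^2q_n(t)\big),\qquad q_n(t):=\frac1{a_n}\int_0^1(1-s)\,\kappa_n''(1+\ii st)\,\dd s.\]
By (ii), $q_n$ converges locally uniformly to the continuous function $q(t):=\int_0^1(1-s)\kappa''(1+\ii st)\,\dd s$. By (iii), $q(0)=\sigma^2/2>0$ and $\re q(t)=(\kappa(1)-\re\kappa(1+\ii t))/t^2>0$ for $t\ne0$. So for each $R>0$ there is an $\varepsilon>0$ such that $\re q_n\geqslant\varepsilon$ on $[-R,R]$ for large $n$. Together with (i), this gives
\begin{equation}\label{DOM}
f_n(t/\sqrt{a_n})\to\e^{-\sigma^2t^2/2},\qquad\quad |f_n(t/\sqrt{a_n})|\leqslant\e^{-\varepsilon t^2}\quad\text{for }|t|\leqslant R\sqrt{a_n}\text{ and large }n.
\end{equation}

Next, let $g(t):=(\max\{1-|t|,0\})^2$ and
\[\rho(x):=\int_{\mathbb R}g(t)\,\e^{\ii tx}\,\dd t=\frac{4(x-\sin x)}{x^3},\qquad\rho(0)=\tfrac23.\]
The function $\rho$ is continuous and strictly positive, and $\rho(x)\sim4/x^2$ as $|x|\to\infty$. Consider the finite measures
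\[\nu_n(\dd x):=\sqrt{a_n}\,\rho(x)\,\QQ_n(X_n\in\dd x),\qquad\nu(\dd x):=\frac{\rho(x)\,\dd x}{\sigma\sqrt{2\pi}}.\]
For every real $y$,
\[\int\e^{\ii yx}\,\nu_n(\dd x)=\int g\Big(\frac t{\sqrt{a_n}}-y\Big)f_n\Big(\frac t{\sqrt{a_n}}\Big)\dd t\;\longrightarrow\;g(y)\,\frac{\sqrt{2\pi}}\sigma=\int\e^{\ii yx}\,\nu(\dd x).\]
The three steps are Fubini's theorem, dominated convergence based on \eqref{DOM} with $R=|y|+1$, and Fourier inversion. The case $y=0$ shows that the total masses converge, so L\'evy's continuity theorem yields $\nu_n\to\nu$ weakly. The function $h/\rho$ is bounded, and continuous outside the $\nu$-null set $\{0\}$. Hence
\[\sqrt{a_n}\;\EE_{\QQ_n}h(X_n)=\int\frac h\rho\,\dd\nu_n\;\longrightarrow\;\int\frac h\rho\,\dd\nu=\frac1{\sigma\sqrt{2\pi}},\]
and the claim follows from \eqref{COM}.
\end{proof}

For the variables in \eqref{DUAL}, condition (i) holds by \eqref{K1}. Two tasks remain in each regime:
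\begin{itemize}
\item[$\circ$] solve \eqref{FOC}, which determines the exponent \eqref{K0};
\item[$\circ$] read off $a_n$ and $\kappa$ from \eqref{K2}, and check (iii).
\end{itemize}

\section{Fast regime}\label{FR}
Throughout this section $\psi_n\to0$. We write $\vt\s:=\log(u/c)$ and $\eta\s:=\e^{\vt\s}-1>0$.

\subsection{The twist factor}
At $x=0$ the equation $(1+\eta)K'(x\eta)=u$ has the solution $\eta\s$, and the $\eta$-derivative of its left-hand side is $c\neq0$. The implicit function theorem provides a real-analytic solution $\eta(x)$ near $x=0$ with $\eta(0)=\eta\s$. Thus $\eta_n=\eta(\psi_n)$ solves \eqref{FOC} for large $n$, and $\vt_n\to\vt\s$. Moreover,
\begin{equation}\label{HP}
\gamma_n(\vt_n)-\vt_nun=\varphi_nH_+(\psi_n),\qquad H_+(x):=K\big(x\eta(x)\big)-ux\log\big(1+\eta(x)\big).
\end{equation}
The function $H_+$ is analytic at $0$ and vanishes there, so
\[H_+(x)=\chi^+x+\sum_{k\geqslant2}\bar v_kx^k.\]
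These coefficients are the constants of \cite{HM2}, which are defined there by expanding the same quantity in powers of $\psi_n$. Since $c\eta-u\log(1+\eta)$ is stationary at $\eta\s$, the first two are
\[\chi^+=u-c-u\log\frac uc,\qquad\bar v_2=\tfrac12K''(0)\Big(\frac uc-1\Big)^2.\]

\subsection{Exact asymptotics}
Take $a_n=n$. By \eqref{K2}, locally uniformly on $\re z=1$,
\[\frac{\kappa_n''(z)}n=\psi_n\eta_n^2K''(\psi_n\eta_nz)+\frac{\ell_n}n\,\frac{\eta_n^2}{(1+\eta_nz)^2}\;\longrightarrow\;\kappa''(z),\qquad\kappa(z):=-u\log(1+\eta\s z).\]
Condition (iii) holds because $\kappa''(1)=u(1-\e^{-\vt\s})^2$ and $|1+\eta\s+\ii\eta\s t|>1+\eta\s$ for $t\neq0$. So Lemma~\ref{LEM} applies.

To reduce the exponent to a finite sum, we use the growth condition of \cite{HM2}.

\begin{assumption}\label{A1}
$\limsup_{n\to\infty}\log\psi_n/\log n<0$.
\end{assumption}

Under this assumption $\varphi_n\psi_n^{m+1}=n\psi_n^m\to0$ for some integer $m\geqslant1$. Let $m_+$ be the smallest such $m$. The terms of $\varphi_nH_+(\psi_n)$ with $k>m_+$ add up to $O(\varphi_n\psi_n^{m_++1})=o(1)$. Lemma~\ref{LEM}, together with \eqref{DUAL}, \eqref{K0} and \eqref{HP}, therefore proves the following theorem.

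\begin{theorem}\label{T1}
If $\psi_n\to0$, then, with $\sigma_+^{\QQ}:=\sqrt u$,
\[\xi_n(u)\sim\frac{\e^{-\vt\s(\lceil un\rceil-un)}}{1-\e^{-\vt\s}}\,\frac1{\sigma_+^{\QQ}\sqrt{2\pi n}}\,\exp\big(\varphi_nH_+(\psi_n)\big).\]
Under Assumption~\ref{A1}, the exponent $\varphi_nH_+(\psi_n)$ may be replaced by
\[\chi^+n+\sum_{k=2}^{m_+}\bar v_k\,\varphi_n\psi_n^{\,k}.\]
\end{theorem}

For integer $un$ this is the formula of \cite[Thm.\ 1]{HM2}; see Section~\ref{COR} for the definition of $m_+$. The factor $1-\e^{-\vt\s}$, which in \cite{HM2} is a lattice correction, here comes from the standard deviation of $\eta_nT_n$ under $\QQ_n$.

\section{Slow regime}\label{SR}
Throughout this section $\psi_n\to\infty$, while still $\varphi_n\to\infty$. The result of \cite{HM2} is formulated in terms of the solution $\tau\s$ of
\begin{equation}\label{TAU}
K'(\tau\s)=u,\qquad0<\tau\s<\bar\tau,
\end{equation}
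and of Taylor expansions around it. It thus presupposes that $\tau\s$ exists, and we assume the same. We also assume, as in \cite{HM2}, that $B(\cdot)$ is non-lattice. This means that $|\EE\,\e^{\ii yB(1)}|<1$ for all real $y\neq0$, or equivalently
\begin{equation}\label{NL}
\int_0^\infty(1-\cos yx)\,\Pi(\dd x)>0\qquad\text{for all }y\neq0.
\end{equation}
Because $c>0$, the function $\bar F$ is positive on a subinterval of $[0,1]$. Because $K'(\tau\s)>K'(0)$, we have $\Pi\neq0$. It follows that $K''(\tau\s)>0$.

\subsection{The twist factor}
With $x=1/\psi_n$ and $\tau=\psi_n\eta_n$, equation \eqref{FOC} becomes $(1+x\tau)K'(\tau)=u$. At $x=0$ it has the solution $\tau\s$, where the $\tau$-derivative of the left-hand side is $K''(\tau\s)\neq0$. So there is a real-analytic solution $\tau(x)$ near $x=0$ with $\tau(0)=\tau\s$. Thus \eqref{FOC} is solvable for large $n$, with $\tau_n:=\psi_n\eta_n=\tau(1/\psi_n)\to\tau\s$ and $\vt_n\to0$. Moreover,
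\begin{equation}\label{HMIN}
\gamma_n(\vt_n)-\vt_nun=\varphi_nH_-(1/\psi_n),\qquad H_-(x):=K\big(\tau(x)\big)-\frac ux\log\big(1+x\tau(x)\big).
\end{equation}
The singularity of $H_-$ at $0$ is removable, so
\[H_-(x)=\chi^-+\sum_{k\geqslant1}\bar w_kx^k,\]
again with the constants of \cite{HM2}. Since $K(\tau)-u\tau$ is stationary at $\tau\s$, the first two are
\[\chi^-=K(\tau\s)-u\tau\s,\qquad\bar w_1=\tfrac12u(\tau\s)^2.\]

\subsection{Exact asymptotics}
Take $a_n=\varphi_n$. By \eqref{K2}, locally uniformly on $\re z=1$,
\[\frac{\kappa_n''(z)}{\varphi_n}=\tau_n^2K''(\tau_nz)+\frac{\ell_n}{n\psi_n}\,\frac{\tau_n^2}{(1+\eta_nz)^2}\;\longrightarrow\;\kappa''(z),\qquad\kappa(z):=K(\tau\s z).\]
Here $\kappa''(1)=(\tau\s)^2K''(\tau\s)>0$. For $\tau<\bar\tau$ and real $y\neq0$,
\begin{equation}\label{GAP}
K(\tau)-\re K(\tau+\ii y)=\int_0^1\!\int_0^\infty\e^{\tau\bar F(s)x}\big(1-\cos(y\bar F(s)x)\big)\,\Pi(\dd x)\,\dd s,
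\end{equation}
and by \eqref{NL} the inner integral is positive whenever $\bar F(s)>0$. Taking $\tau=\tau\s$ and $y=\tau\s t$ gives (iii), so Lemma~\ref{LEM} applies.

The growth condition of \cite{HM2} for this regime is the following.

\begin{assumption}\label{A2}
$0<\liminf_{n\to\infty}\log\psi_n/\log n\leqslant\limsup_{n\to\infty}\log\psi_n/\log n<1$.
\end{assumption}

Its first inequality implies that $\varphi_n\psi_n^{-m-1}\to0$ for some integer $m\geqslant0$. Let $m_-$ be the smallest such $m$. The terms of $\varphi_nH_-(1/\psi_n)$ with $k>m_-$ then add up to $o(1)$. The last term of \eqref{K0} tends to $0$, because $\vt_n\to0$. Lemma~\ref{LEM}, together with \eqref{DUAL} and \eqref{HMIN}, therefore proves the following theorem.

\begin{theorem}\label{T2}
Suppose that $\psi_n\to\infty$, that $B(\cdot)$ is non-lattice, and that \eqref{TAU} has a solution. Then, with $\sigma_-^{\QQ}:=\sqrt{K''(\tau\s)}$,
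\[\xi_n(u)\sim\frac1{\tau\s\sigma_-^{\QQ}\sqrt{2\pi\varphi_n}}\,\exp\big(\varphi_nH_-(1/\psi_n)\big).\]
Under Assumption~\ref{A2}, the exponent $\varphi_nH_-(1/\psi_n)$ may be replaced by
\[\chi^-\varphi_n+\sum_{k=1}^{m_-}\bar w_k\,\varphi_n\psi_n^{-k}.\]
\end{theorem}

This is the formula of \cite[Thm.\ 2]{HM2}. The proofs of both theorems are now complete, and nothing below is needed for them.

\begin{remark}
The non-lattice condition served only to make \eqref{GAP} positive. It can be dropped if $\bar F$ is strictly decreasing on a subinterval of $[0,1]$, as it is for exponential and power-law service times. Indeed, for fixed $x>0$ and $y\ne0$ the cosine in \eqref{GAP} equals $1$ for only finitely many $s$ in that subinterval. As $\Pi\neq0$, positivity follows on integrating over $s$ first.\hfill$\Diamond$
\end{remark}

\section{Examples}\label{EX}
We apply the lemma to the balanced scaling, compute the exponent in a case with a closed form, and show why the two corrections are needed.

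\subsection{Balanced scaling}
Let $\psi_n=1$, and suppose that \eqref{FOC} has a solution $\eta^\circ=\e^{\vt^\circ}-1$. Take $a_n=n$ and $\kappa(z)=K(\eta^\circ z)-u\log(1+\eta^\circ z)$, so that both terms of \eqref{K2} survive. Condition (iii) holds as in Section~\ref{FR}, since $K''(\eta^\circ)$ and \eqref{GAP} are non-negative for every $B(\cdot)$. Lemma~\ref{LEM} gives
\[\xi_n(u)\sim\frac{\exp\big(nK(\eta^\circ)-\vt^\circ\lceil un\rceil\big)}{(1-\e^{-\vt^\circ})\sqrt{2\pi n\,\big(\e^{2\vt^\circ}K''(\eta^\circ)+u\big)}}.\]
For integer $un$ this is the formula of \cite[Remark 3]{HM2}.

\subsection{Gamma input and deterministic jobs}
Let $\beta(z)=-r\log(1-z/\mu)$, and let all service times equal $D\leqslant1$. Then $c=rD/\mu$ and $K(z)=-c\mu\log(1-z/\mu)$. Equation \eqref{FOC} has the solution $\eta_n=\mu(u-c)/(c\mu+u\psi_n)$. Hence $H_+(x)=H(x)$ and $H_-(x)=H(1/x)$, where
\[H(x):=c\mu\log\frac{c\mu+ux}{c(\mu+x)}-ux\log\frac{u(\mu+x)}{c\mu+ux}.\]
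For $r=\mu=u=1$ and $D=\frac12$ we get $H'(0)\approx-0.193$, $H(1)\approx-0.085$ and $H(\infty)\approx-0.153$. These agree with the fast, balanced and slow decay rates in \cite[Table 1]{HM2}.

\subsection{Rounding and truncation}\label{COR}
In \cite{HM2} the restriction to integer $un$ is made in two remarks, but not in Thm.~1 itself. Without it the rounding factor cannot be omitted. Take $B(t)=t$, $\bar F=1$ on $[0,1]$, and $u=\frac32$, so that $N_n$ is Poisson with mean $n$. The factor $\e^{-\vt\s(\lceil un\rceil-un)}$ in Theorem~\ref{T1} then equals $1$ for even $n$ and $\sqrt{2/3}$ for odd $n$.

The indices $m_\pm$ are defined in \cite{HM2} as the largest $k$ with $\liminf_{n}\varphi_n\psi_n^{\pm k}>0$, and the argument there uses that all later terms tend to $0$. Whenever these later sequences $\varphi_n\psi_n^{\pm k}$ do tend to $0$, for instance when $\varphi_n=n^f$, that definition agrees with ours. For oscillating scalings it can discard a divergent term. To see this, let $B(\cdot)$ and $\bar F$ be as in the previous subsection, so that $\bar v_2>0$ and $\bar w_1>0$.
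\begin{itemize}
\item[$\circ$] \emph{Fast regime.} Let $\varphi_n=n^{5/2}$ for odd $n$ and $\varphi_n=n^{5/3}$ for even $n$. The definition through $\liminf$ gives $m_+=1$, whereas for even $n$ the exponent contains $\bar v_2n^{1/3}$.
\item[$\circ$] \emph{Slow regime.} Let $\varphi_n=n^{2/5}$ for odd $n$ and $\varphi_n=n^{3/5}$ for even $n$. The definition through $\liminf$ gives $m_-=0$, whereas for even $n$ the exponent contains $\bar w_1n^{1/5}$.
\end{itemize}
Theorems~\ref{T1} and~\ref{T2} cover these scalings, with $m_+=2$ and $m_-=1$.

\end{document}
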